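# The Worst-Case Pilot Length of AMP-Based Joint Active User Detection and Channel Estimation over Spatially Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many extra pilots spatial correlation can cost approximate message passing (AMP) in joint active user detection (AUD) and channel estimation (CE). The setting is the grouped Rayleigh model of Jiang, Wang and Poor, with i.i.d. Gaussian pilots, in the large-system limit followed by the limit of vanishing noise. When the grouping is known, we find the exact worst-case ratio between the pilot lengths of AMP and of the Bayes-optimal receiver over all families of covariances of rank at least $r$. It equals the ratio for an isotropic channel with $r$ antennas, and orthogonal groups of rank $r$ attain it. The main step is to prove that a flat spectrum is least favorable for Bernoulli–Gaussian denoising. As the activity probability $\rho$ tends to zero, rank $(1+o(1))\log(1/\rho)/(1-\log 2)$ is necessary and sufficient for AMP to reach the optimal pilot length in every geometry. When the grouping is unknown, the optimal pilot length is unchanged, but the worst-case ratio is $(1+o(1))M/r$ as the number $M$ of antennas grows with $r$ and $\rho$ fixed.

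## I. Introduction

In grant-free massive access, a base station (BS) must find the active devices and estimate their channels from short non-orthogonal pilots. This is a compressed sensing problem with jointly sparse vectors, and AMP is a standard receiver for it [2]. At high signal-to-noise ratio (SNR), AMP may need longer pilots than the Bayes-optimal receiver.

The gap is well studied when all users have the same channel law. Kim et al. [3] found that the AMP threshold approaches the sparsity rate as the number of measurement vectors grows. Replica analyses appear in [4], [5], and [5] handles one correlated prior by diagonalization. Thresholds of block shrinkage algorithms are related to minimax denoising risks in [7], [8]. For several groups with different laws, state evolution is proved in [6].

Jiang, Wang and Poor [1] gave a replica analysis of a model in which every user group has its own covariance. For groups in orthogonal subspaces they showed that the problem decouples, and they observed that low rank sustains a gap even with many antennas. Two questions remain. One is whether overlapping subspaces and unequal eigenvalues can make the gap larger. Diagonalization does not settle this, because overlapping groups generally cannot be whitened together. The other, raised in the conclusion of [1], is what knowledge of the grouping is worth.

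We answer both in the worst case, for i.i.d. Gaussian pilots, and without replica assumptions. All thresholds refer to vanishing noise.

- First, we prove that among all covariances of rank $r$, the supremum of the Bernoulli–Gaussian minimum mean square error (MMSE) in white noise is the supremum over flat spectra (Theorem 2).
- Second, for known grouping and ranks at least $r$, we prove that AMP needs at most $R_r(\rho)$ times the optimal pilot length, where $R_r(\rho)$ is the ratio for the isotropic $r$-antenna channel. Every orthogonal family of rank $r$ attains the bound (Theorem 3).
- Third, for unknown grouping, we construct small perturbations of the orthogonal model on which AMP loses almost all of the spatial multiplexing gain. A matching upper bound holds as $M\to\infty$ with $r,\rho$ fixed (Theorem 4).

The proof of Theorem 2 compares two weights of a sum of exponential variables by adding independent exponentials. This device comes from work on Gaussian quadratic forms and outage probability [11], [12]. Here the function being averaged also depends on the weights, which requires a further argument.

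## II. System Model

### A. Massive Random Access Scenario

There are $N$ single-antenna users and $M$ BS antennas. Independently of the others, user $j$ belongs to group $g\in\{1,\dots,G\}$ with probability $p_g>0$, and then has channel $\mathbf h_j\sim\mathcal{CN}(0,C_g)$. Its activity $a_j$ is an independent Bernoulli variable with mean $\rho\in(0,1)$. The BS receives

$$Y=FS+W. \tag{1}$$

The rows of $S$ are $\mathbf s_j^T=a_j\mathbf h_j^T$. The pilot matrix $F\in\mathbb C^{T\times N}$ has i.i.d. $\mathcal{CN}(0,1/T)$ entries, and $W$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. We let $N\to\infty$ with $T/N\to\delta$ and all other parameters fixed. For equal groups, the ratio $\alpha$ of [1] is $G\delta$.

Let $\mathcal U_g$ be the range of $C_g$, of dimension $r_g\ge1$. The BS knows $F$ and all model parameters. The grouping is *known* if it also knows the group of each user, and *unknown* otherwise. Logarithms are natural, $L=\log((1-\rho)/\rho)$, and $\Sigma^+$ denotes a pseudoinverse.

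### B. AMP and State Evolution

For $\Sigma\succeq0$, possibly singular, let $\mathbf y=\mathbf s+\Sigma^{1/2}\mathbf z$ with $\mathbf z\sim\mathcal{CN}(0,I)$. Let $\mathcal E_g(\Sigma)$ be the MMSE matrix of $\mathbf s$ given $\mathbf y$ for a user of group $g$. The MMSE matrices for known and unknown grouping are

$$\mathcal E^{\rm k}(\Sigma)=\sum_gp_g\mathcal E_g(\Sigma),\qquad \mathcal E^{\rm u}(\Sigma)=\mathbb E\,\mathrm{Cov}(\mathbf s\mid\mathbf y).$$

With $\mathcal E$ denoting either one, state evolution is

$$\Sigma_0=\sigma^2I+\frac\rho\delta\sum_gp_gC_g,\qquad \Sigma_{t+1}=\sigma^2I+\frac1\delta\mathcal E(\Sigma_t). \tag{2}$$

We use the following result [6, Theorem 1 and Corollary 1]. For AMP with differentiable Lipschitz row-wise denoisers, the error covariance per user at each fixed iteration converges to that of the denoiser in the Gaussian channel above. The next noise covariance is $\sigma^2I$ plus this error covariance divided by $\delta$.

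For known grouping the posterior mean is Lipschitz [6], which gives (2). For unknown grouping it need not be. In that case (2) bounds the error of all Lipschitz denoisers from below, by induction, and is approached at each fixed $t$ by smooth Lipschitz approximations of the posterior mean. In both cases the error of AMP means $\operatorname{tr}\mathcal E(\Sigma_t)$.

## III. Pilot Thresholds for Joint AUD and CE

A receiver *succeeds* at $\delta$ if its mean square error per user for $S$ tends to zero when $N\to\infty$, then $t\to\infty$ in the case of AMP, and then $\sigma\to0$. Thresholding the estimated rows then makes both AUD error probabilities vanish.

**Lemma 1.** *AMP succeeds above, and fails below,*

$$\delta_{\rm AMP}=\sup\{\delta:\ \mathcal E(\Sigma)\succeq\delta\Sigma\ \text{ for some nonzero }\Sigma\succeq0\}. \tag{3}$$

*Proof:* Given in Appendix A.

We write $\delta^{\rm k}_{\rm AMP}$ and $\delta^{\rm u}_{\rm AMP}$ for the two cases. Our benchmark is

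$$\delta_0=\rho\max_{V\ne\{0\}}\frac{\sum_gp_g\dim(\mathcal U_g\cap V)}{\dim V}, \tag{4}$$

where $V$ ranges over subspaces of $\mathbb C^M$.

**Theorem 1.** *With known or unknown grouping, the Bayes-optimal receiver succeeds for $\delta>\delta_0$, and no receiver succeeds for $\delta<\delta_0$.*

*Proof:* Given in Appendix B.

This is a subspace version of the dimension count in compressed sensing [9]. Conditions of the same form govern Brascamp–Lieb inequalities [10]. For orthogonal groups, $\sum_g\dim(\mathcal U_g\cap V)\le\dim V$, so $\delta_0=\rho\max_gp_g$.

## IV. Isotropic Channel

### A. The Least Favorable Spectrum

Let $\mathbf x=a\mathbf h$, where $a$ is Bernoulli with mean $\rho$ and $\mathbf h\sim\mathcal{CN}(0,\mathrm{diag}(\gamma_1,\dots,\gamma_r))$. Define

$$f(\gamma_1,\dots,\gamma_r)=\rho^{-1}\,\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf x+\mathbf z]\|^2 .$$

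Put $R_r(\gamma;\rho)=f(\gamma,\dots,\gamma)/r$ and $R_r(\rho)=\sup_{\gamma>0}R_r(\gamma;\rho)$. Equations (9) and (10) in Appendix C give

$$R_r(\gamma;\rho)=\frac{\gamma+\gamma^2Q(\gamma)}{1+\gamma},\qquad Q(\gamma)=\mathbb E\,\frac1{1+e^{\gamma\Gamma_{r+1}-L}(1+\gamma)^{-r}}, \tag{5}$$

where $\Gamma_n$ is a sum of $n$ independent standard exponential variables.

Letting $\gamma\to\infty$ shows that $R_r(\rho)\ge1$. Also, $R_r(\rho)$ is nonincreasing in $r$, because observing one more coordinate cannot increase the error of the others.

**Theorem 2.** *For every $r\ge1$ and $\rho\in(0,1)$, all critical points of $f$ in $(0,\infty)^r$ have equal coordinates, and*

$$\sup_{\gamma_1,\dots,\gamma_r\ge0}f(\gamma_1,\dots,\gamma_r)=rR_r(\rho). \tag{6}$$

*Proof:* Given in Appendix C.

Averaging the prior over rotations does not prove (6), since the averaged prior is no longer Bernoulli–Gaussian.

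### B. Size of the Isotropic Ratio

**Proposition 1.**

*(a) If $r\ge24$ and $(1-\log2)r\ge L+4$, then $R_r(\rho)=1$.*

*(b) If $\rho\to0$ and $L/r\to c\in(0,\infty)$, then $R_r(\rho)\to\max\{1,\gamma_c\}$, where $\gamma_c>0$ solves $\gamma_c-\log(1+\gamma_c)=c$.*

*(c) If $\rho\to0$ with $r$ fixed, then $R_r(\rho)/L\to\max_{x>0}\Pr(\Gamma_{r+1}<x)/x$. For $r=1$ this constant is about $0.298$.*

*Proof:* Given in Appendix D.

## V. Spatially Correlated Channel

### A. Worst-Case Pilot Length

**Theorem 3.** *Suppose that the grouping is known and $r_g\ge r$ for all $g$. Then*

$$\delta_0\le\delta^{\rm k}_{\rm AMP}\le R_r(\rho)\,\delta_0. \tag{7}$$

*For $\delta>R_r(\rho)\delta_0$, the limiting error of AMP is $O(\sigma^2)$ as $\sigma\to0$. If the subspaces are mutually orthogonal and all have dimension $r$, the upper bound in (7) is an equality, whatever the eigenvalues and group probabilities.*

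*Proof:* Given in Appendix E.

**Corollary 1.** *Let $r^\star(\rho)$ be the least $r$ such that $\delta^{\rm k}_{\rm AMP}=\delta_0$ for every family with ranks at least $r$. Then $r^\star(\rho)$ is finite, and as $\rho\to0$,*

$$r^\star(\rho)=(1+o(1))\frac{\log(1/\rho)}{1-\log2}.$$

*Proof:* By Theorem 3, $r^\star$ is the least $r$ with $R_r(\rho)=1$. Apply Proposition 1(a) and (b), noting that $\gamma_c>1$ exactly when $c>1-\log2$. ∎

### B. Finite SNR

Measured covariances have low rank only approximately. Theorem 2 also gives a bound that allows for this. Let $\Sigma(\sigma)$ be the limit of (2). The average multiuser efficiency $\eta=\sigma^2\operatorname{tr}\Sigma(\sigma)^{-1}/M$ is the fraction of the interference-free SNR that AMP retains, averaged over directions.

**Proposition 2.** *Suppose that the grouping is known. Let $\tau_g$ be the sum of the eigenvalues of $C_g$ other than the $r$ largest. For every $\sigma>0$,*

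$$\eta\ge1-\frac{\rho}{M\delta}\Big(rR_r(\rho)+\sigma^{-2}\sum_gp_g\tau_g\Big). \tag{8}$$

*If $r$ divides $M$ and $M\delta>\rho rR_r(\rho)$, the infimum of $\eta$ over all rank-$r$ families is exactly $1-\rho rR_r(\rho)/(M\delta)$.*

*Proof:* Given in Appendix F.

This is an analogue, for families of covariances, of the minimax noise sensitivity formula in [14].

### C. Discussion

The orthogonal scenario of [1] is the worst case for the ratio in (7). At a given rank, no choice of overlaps, powers or eigenvalues increases that ratio.

These statements concern i.i.d. Gaussian pilots. Spatially coupled designs can close such gaps in compressed sensing [18]. Also, equality of thresholds does not imply that AMP attains the MMSE at each finite SNR.

## VI. Unknown User Grouping

### A. Orthogonal Groups

In the orthogonal scenario, losing the labels has nearly the effect of replacing $\rho$ by $\rho/G$.

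**Proposition 3.** *For $G$ equiprobable, mutually orthogonal groups of rank $r$,*

$$R_r\Big(\frac{\rho}{\rho+G(1-\rho)}\Big)\le\frac{\delta^{\rm u}_{\rm AMP}}{\delta_0}\le R_r\Big(\frac\rho G\Big).$$

*Proof:* Given in Appendix G.

By Proposition 1, the ratio grows logarithmically in $G$ at fixed rank. It equals one once the rank exceeds a sufficiently large multiple of $\log(eG/\rho)$.

### B. General Groups

Without orthogonality, high rank no longer protects AMP.

**Theorem 4.**

*(a) Suppose that $r_g\ge r$ for all $g$, and let $\mu=\rho/\delta_0$. Then $\mu\le\min\{G,M/r\}$ and*

$$\frac{\delta^{\rm u}_{\rm AMP}}{\delta_0}\le\Big(\sqrt\mu+\sqrt{r^{-1}\log(e\mu/\rho)}\Big)^2 .$$

*(b) For every $\varepsilon>0$ there is an integer $J$ with the following property. For all $\rho$ and all integers $r,n\ge1$, there are $Jn$ equiprobable rank-$r$ groups on $M=nr+1$ antennas with*

$$\delta_0\le\rho/n,\qquad\delta^{\rm u}_{\rm AMP}\ge(1-\varepsilon)\rho .$$

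*Each covariance is within $\varepsilon$, in operator norm, of one of $n$ mutually orthogonal projectors.*

*Consequently, for fixed $r$ and $\rho$, the supremum of $\delta^{\rm u}_{\rm AMP}/\delta_0$ over all families with $M$ antennas and ranks at least $r$ is $(1+o(1))M/r$ as $M\to\infty$.*

*Proof:* Given in Appendix H.

In this example AMP needs almost one pilot symbol per active user. With the labels, it needs at most $R_r(\rho)/n$ per active user. The labels act as data symbols sent along one common direction, and AMP stalls there as it does in overloaded code-division multiple access [16]. The error floor established by the proof shrinks with the perturbation, so this is a high-SNR effect.

## VII. Conclusion

For i.i.d. Gaussian pilots and vanishing noise, the worst-case pilot overhead of AMP with known grouping depends only on the smallest rank and the activity probability. Orthogonal groups attain it. Unknown grouping leaves the Bayes-optimal threshold unchanged, but can cost AMP almost the whole multiplexing gain.

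Two questions remain open. 1) What is the worst-case overhead with unknown grouping when the covariances must come from a uniform linear array? 2) Does Theorem 2 extend beyond Rayleigh fading?

## Appendix

### A. Proof of Lemma 1

Adding independent noise cannot reduce the MMSE matrix, so $\mathcal E$ is monotone in the positive semidefinite order.

It is also continuous along decreasing sequences $\Sigma^{(n)}\downarrow\Sigma$. Indeed, the error of any bounded continuous estimator converges, and such estimators are dense in $L^2$. Hence $\limsup\operatorname{tr}\mathcal E(\Sigma^{(n)})\le\operatorname{tr}\mathcal E(\Sigma)$, and monotonicity gives convergence.

Since $\mathcal E\preceq\rho\sum_gp_gC_g$, the sequence (2) decreases to the largest fixed point $\Sigma(\sigma)$. As $\sigma\downarrow0$, this decreases to a matrix $\Sigma_*$ with $\mathcal E(\Sigma_*)=\delta\Sigma_*$. AMP succeeds exactly when $\Sigma_*=0$.

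If $\Sigma_*\ne0$, it is admissible in (3). Conversely, any admissible $\Sigma$ satisfies $\Sigma\preceq\Sigma_0$. By induction $\Sigma\preceq\Sigma_t$ for all $t$ and $\sigma$, so $\Sigma_*\ne0$. ∎

### B. Proof of Theorem 1

Let $D$ denote all labels and activities.

*Converse.* Take a maximizer $V$ in (4). Write $\mathbf h_j=C_g^{1/2}\boldsymbol\zeta_j$ with $\boldsymbol\zeta_j$ standard Gaussian on $\mathcal U_g$. Split $\boldsymbol\zeta_j$ into its component in the preimage of $\mathcal U_g\cap V$ and the orthogonal component. Reveal $D$, $W$ and all the orthogonal components.

What remains is a linear observation of $n$ independent standard Gaussians, with values in a space of dimension $T\dim V$. Here $\mathbb En=N\delta_0\dim V$. Their posterior covariance is a projector of rank at least $n-T\dim V$. The limiting MMSE per user is therefore at least $\lambda(\delta_0-\delta)\dim V$, where $\lambda$ is the least positive eigenvalue among the $C_g$.

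*Achievability.* It suffices to treat unknown grouping. As in [17], we examine the information carried by additional measurements.

Fix $\delta_0<\delta'<\delta$. Split $(Y,F)$ into the first $\lceil\delta'N\rceil$ rows, denoted by $O$, and the remaining $T_2$ rows $(Y_2,F_2)$. Let $\hat S=\mathbb E[S\mid O,D]$.

Given $D$, the active users form a system with activity probability one, pilot ratio $\delta'/\rho$ and benchmark $\delta_0/\rho$. Its group sizes may be replaced by slightly larger deterministic ones, since extra users cannot reduce the error. Steps 1 and 2 of Appendix E apply to this system with $R_r=1$, and they do not use Theorem 1. Thus

$$\mathbb E\|S-\hat S\|_F^2\le c\sigma^2N$$

for small $\sigma$ and large $N$, with $c$ independent of $\sigma$. The Gaussian maximum entropy bound gives

$$I(S;Y_2,F_2\mid O)\le H(D)+\sigma^{-2}\mathbb E\|F_2(S-\hat S)\|_F^2\le c'N,$$

where $c'=c+\log(2G)$.

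Draw $S'$ from the posterior given $(Y,F)$, conditionally independently of $S$. Since $F_2$ is independent of $(S,O)$,

$$I(F_2;S,S')\le I(F_2;S'\mid S,O)\le I(S';S,Y_2,F_2\mid O)=I(S;Y_2,F_2\mid O)\le c'N .$$

Consider the event

$$\mathcal B=\{\|S-S'\|_F^2\ge\varepsilon N,\ \ \|F_2(S-S')\|_F^2\le5\sigma^2MT_2\}.$$

Its second condition holds with probability tending to one, because $Y_2-F_2S$ and $Y_2-F_2S'$ both have the law of the noise.

Suppose instead that $F_2$ were independent of $(S,S')$. Using the largest column of $S-S'$ and the bound $\Pr(\Gamma_n\le xn)\le(ex)^n$, the probability of $\mathcal B$ would be at most $(ex)^{T_2}$, where $x=5\sigma^2M^2T/(\varepsilon N)$. For small $\sigma$, data processing for relative entropy therefore gives

$$\Pr(\mathcal B)\le\frac{c'N+\log2}{T_2\log(1/(ex))}.$$

This tends to zero when $N\to\infty$ and then $\sigma\to0$. The variable $\|S-S'\|_F^2/N$ is bounded in $L^2$, and its mean is twice the MMSE per user. As $\varepsilon$ is arbitrary, the MMSE tends to zero. ∎

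### C. Proof of Theorem 2

Let $\xi_1,\dots,\xi_r,\xi,\xi'$ be independent standard exponential variables. Put

$$u_i=\frac{\gamma_i}{1+\gamma_i},\quad u=\sum_iu_i,\quad X=\sum_i\gamma_i\xi_i,\quad \ell=L+\sum_i\log(1+\gamma_i),$$

$$\phi(x)=\frac1{1+e^{x-\ell}},\qquad K(x)=e^{\ell-x}\log(1+e^{x-\ell}),\qquad k=-K'.$$

Then $K+K'=\phi$ and $K(x)=\mathbb E\phi(x-\xi)$. Thus $K$ is the survival function of the sum of a logistic variable and an independent exponential variable. Its density $k$ is positive and log-concave, so the hazard rate $k/K$ is nondecreasing.

*Step 1: a formula for $f$.* Let $\mathbf y=\mathbf x+\mathbf z$. Given $a=1$, we can write $|y_i|^2=(1+\gamma_i)\xi_i$, and the posterior probability of inactivity is $\phi(X)$. Given $a=1$ and $\mathbf y$, the coordinate $x_i$ has mean $u_iy_i$ and variance $u_i$. The law of total variance gives

$$f=u+\sum_iu_i\gamma_i\,\mathbb E[\xi_i\phi(X)]. \tag{9}$$

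For bounded $\psi$ with bounded derivative, and $Z$ independent of $\xi$,

$$\mathbb E[\xi_i\psi(X)]=\mathbb E\psi(X+\gamma_i\xi),\qquad \mathbb E\psi(Z)=\mathbb E(\psi-\gamma\psi')(Z+\gamma\xi). \tag{10}$$

The first identity holds because $xe^{-x}$ is the density of $\xi_i+\xi$. The second is integration by parts. Together with $\phi=K+K'$, they give

$$\gamma_i\mathbb E[\xi_i\phi(X)]=(1+\gamma_i)\mathbb E[\xi_iK(X)]-\mathbb EK(X).$$

Substituting in (9),

$$f=u+\mathbb E[(X-u)K(X)]. \tag{11}$$

*Step 2: derivatives.* Define

$$v(x)=K(x)-(x-u)k(x),\qquad A=\mathbb E[(X-u)k(X)],\qquad B=1-\mathbb EK(X).$$

Differentiating (11) through $X$, $\ell$ and $u$ yields

$$\frac{\partial f}{\partial\gamma_i}=\mathbb Ev(X+\gamma_i\xi)+\frac A{1+\gamma_i}+\frac B{(1+\gamma_i)^2}. \tag{12}$$

Clearly $0<B<1$. Since $k/K$ is nondecreasing, (11) and (9) give

$$A\ge\frac{k(u)}{K(u)}\,\mathbb E[(X-u)K(X)]=\frac{k(u)}{K(u)}(f-u)\ge0 .$$

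*Step 3: two sign patterns.* Say that a function *crosses downward* if it is nonnegative to the left of some point and nonpositive to its right.

(i) For $0\le c<1$, the function $v-c$ crosses downward.

To see this, note that $v(-\infty)=1$. On $x<u$,

$$v'=k\,[(u-x)k'/k-2].$$

By log-concavity, the bracket is positive exactly on a left half-line, possibly empty. So $v$ first increases from $1$ and then decreases. On $x\ge u$ we have $v=K[1-(x-u)k/K]$, which decreases until it reaches zero and is negative afterwards.

(ii) The function $q=v+v'$ crosses downward.

Write $\partial=d/dx$. We have $v=\partial[(x-u)K]$ and $\phi+\phi'=\phi^2$, so

$$(1+\partial)^2[(x-u)K]=(x-u)\phi^2+2\phi .$$

One more differentiation gives

$$e^{-x}(e^xq)'=\phi^2(1-\phi)\,\big[e^{\ell-x}-2e^{x-\ell}-1-2(x-u)\big].$$

The bracket decreases strictly from $+\infty$ to $-\infty$. Hence $e^xq$ starts from $0$ at $-\infty$, increases, and then decreases. Finally,

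$$v(x)=\int_{-\infty}^0e^yq(x+y)\,dy, \tag{13}$$

and $v$ takes negative values, so $q$ does too. This proves (ii).

We also need a standard single-crossing property [13]. Let $Z$ have a log-concave density with support $(0,\infty)$, and let a bounded function $\psi$ cross downward at $x_0$. Then

$$\mathbb E\psi(Z+y)\le0\quad\Longrightarrow\quad\mathbb E\psi(Z+y')\le0\ \text{ for all }y'>y. \tag{14}$$

Indeed, the density ratio $w$ of $Z+y'$ to $Z+y$, extended by zero to the left, is nondecreasing. So $\psi w\le w(x_0)\psi$.

*Step 4: critical points are flat.* Suppose that $\gamma_1\ne\gamma_2$ at a critical point. Put

$$t_i=\frac1{1+\gamma_i},\quad Z=X+\gamma_1\xi+\gamma_2\xi',\quad c=\mathbb Ev(Z),\quad c'=\mathbb Ev'(Z).$$

The density of $Z$ is log-concave. By (10) and (12),

$$c-\gamma_2c'=-At_1-Bt_1^2,\qquad c-\gamma_1c'=-At_2-Bt_2^2 .$$

Solving these two equations,

$$c'=t_1t_2[A+B(t_1+t_2)]>0,\qquad c+c'=Bt_1t_2\in(0,1). \tag{15}$$

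In particular $c<1$.

By (15), $\mathbb Eq(Z)>0$. Then (ii) and (14) give $\mathbb Eq(Z+y)>0$ for all $y<0$, and (13) gives $c>0$.

Now apply (i) and (14) to $v-c$. We get $\mathbb Ev(Z+y)\le c$ for all $y>0$, so $c'\le0$. This contradicts (15).

*Step 5: the boundary.* At $\gamma_i=0$, the derivative (12) equals $\mathbb Ev(X)+A+B=1$. So no maximizer has a zero coordinate.

The density of $X$ is at most $1/\gamma_{\max}$. Hence, as $\gamma_{\max}\to\infty$,

$$0\le f-u\le\frac1{\gamma_{\max}}\int_0^\infty xK(x)\,dx=O\Big(\frac{1+\ell^2}{\gamma_{\max}}\Big)\to0. \tag{16}$$

Since $u<r$, a supremum larger than $r$ is attained at an interior critical point, which is flat. Otherwise the supremum is $r$, and it is approached along the diagonal. ∎

### D. Proof of Proposition 1

By (5), $R_r(\gamma;\rho)\le\gamma$. Moreover, $R_r(\gamma;\rho)\le1$ exactly when $\gamma^2Q(\gamma)\le1$.

For $0<z<1$, the inequality $1/(1+e^x)\le e^{-zx}$ gives

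$$Q(\gamma)\le\frac{e^{zL-r\psi(\gamma)}}{1+z\gamma},\qquad\psi(\gamma)=\log(1+z\gamma)-z\log(1+\gamma). \tag{17}$$

The function

$$\gamma\psi'(\gamma)=\frac{z(1-z)\gamma^2}{(1+z\gamma)(1+\gamma)}$$

is increasing. Therefore $\gamma^2e^{-r\psi(\gamma)}$ is nonincreasing on $[\gamma_0,\infty)$ whenever $r\gamma_0\psi'(\gamma_0)\ge2$.

(a) Take $z=8/r\le1/3$ and $\gamma_0=1$. Then $r\psi'(1)\ge rz/4=2$. Also,

$$r\psi(1)\ge rz(1-\log2-z/2)=z[(1-\log2)r-4]\ge zL .$$

Thus $\gamma^2Q(\gamma)\le1$ for all $\gamma\ge1$. For $\gamma<1$ this is immediate.

(b) For fixed $\gamma<\gamma_c$, the law of large numbers gives $Q(\gamma)\to1$, so $R_r(\gamma;\rho)\to\gamma$.

For the upper bound, take $\gamma_0>\gamma_c$ and fix $z$ so small that $\psi(\gamma_0)>zc$. By (17) and the monotonicity above, $\gamma^2Q(\gamma)\to0$ uniformly on $\gamma\ge\gamma_0$. So eventually $R_r(\rho)\le\max\{1,\gamma_0\}$.

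(c) Put $\gamma=yL$. Uniformly on compact subsets of $y>0$,

$$R_r(yL;\rho)/L\to y\Pr(\Gamma_{r+1}<1/y).$$

Small $y$ is controlled by $R_r(\gamma;\rho)\le\gamma$. For large $y$, use $R_r(\gamma;\rho)\le1+\gamma Q(\gamma)$. With $z=1/L$, (17) gives $Q(yL)\le2e(1+y)^{-3/2}$ for all large $L$. ∎

### E. Proof of Theorem 3

The lower bound in (7) follows from the converse part of Theorem 1. For the rest we use the fact that

$$0\preceq B\preceq\Sigma\quad\Longrightarrow\quad\operatorname{tr}(\Sigma^+B)\le\operatorname{rank}B. \tag{18}$$

*Step 1: the upper bound.* Let $\mathcal E^{\rm k}(\Sigma)\succeq\delta\Sigma$ with $\Sigma\ne0$, and let $V$ be the range of $\Sigma$. Then

$$\delta\dim V\le\sum_gp_g\operatorname{tr}(\Sigma^+\mathcal E_g(\Sigma)). \tag{19}$$

If $\mathcal U_g\subseteq V$, whiten the noise on $V$ and diagonalize the channel covariance. Theorem 2 bounds the trace for group $g$ by $\rho r_gR_{r_g}(\rho)\le\rho r_gR_r(\rho)$.

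If $\mathcal U_g\not\subseteq V$, then almost surely the user is active exactly when $\mathbf y\notin V$. For an active user, the posterior is supported on a coset of $\mathcal U_g\cap V$. Its covariance is at most $\Sigma$, the error covariance of the estimate $\mathbf y$. By (18), the trace is at most $\rho\dim(\mathcal U_g\cap V)$.

In both cases the trace is at most $\rho R_r(\rho)\dim(\mathcal U_g\cap V)$. Hence (19) gives $\delta\le R_r(\rho)\delta_0$.

For $\rho=1$ we have $f=u\le r$, so this step and the next hold with $R_r=1$.

*Step 2: noise sensitivity.* Let $\delta>R_r(\rho)\delta_0$, so that $\lambda=\|\Sigma(\sigma)\|\to0$. Suppose that $\lambda/\sigma^2\to\infty$ along a sequence. Pass to a subsequence on which $\Sigma(\sigma)/\lambda\to\hat\Sigma\ne0$.

Fix $\varepsilon>0$ and put $\Sigma'=\hat\Sigma+\varepsilon I$. Eventually $\Sigma(\sigma)\preceq\lambda\Sigma'$. After whitening, $\mathcal E_g(\lambda\Sigma')$ is $\rho\,\mathrm{diag}(u_i)$ plus a positive semidefinite matrix of trace $\rho(f-u)$. All $r_g$ SNRs diverge, so (16) gives

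$$\mathcal E_g(\lambda\Sigma')/\lambda\to\rho B_g,$$

where $0\preceq B_g\preceq\Sigma'$ and $B_g$ has range in $\mathcal U_g$. The fixed-point equation then gives $\delta\hat\Sigma\preceq\rho\sum_gp_gB_g$.

Let $\varepsilon\to0$ along a subsequence. The limits satisfy $B_g\preceq\hat\Sigma$, with range in $\mathcal U_g\cap\operatorname{range}\hat\Sigma$. By (18), $\delta\le\delta_0$, a contradiction. So $\Sigma(\sigma)=O(\sigma^2)$, and the same holds for the error.

*Step 3: equality.* Take a group with the largest $p_g$ and put $\Sigma=C_g/\gamma$. By whitening and symmetry,

$$\mathcal E^{\rm k}(\Sigma)\succeq p_g\mathcal E_g(\Sigma)=\rho p_gR_r(\gamma;\rho)\,\Sigma .$$

For orthogonal groups, $\rho p_g=\delta_0$. Take the supremum over $\gamma$ in (3). ∎

### F. Proof of Proposition 2

At the fixed point $\Sigma=\Sigma(\sigma)$,

$$M\delta(1-\eta)=\sum_gp_g\operatorname{tr}(\Sigma^{-1}\mathcal E_g(\Sigma)).$$

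Whiten the noise. Estimate the $r$ strongest coordinates from their own observations, and estimate the others by zero. By Theorem 2, the former contribute at most $\rho rR_r(\rho)$. Since $\Sigma\succeq\sigma^2I$, the latter contribute at most $\rho\tau_g/\sigma^2$. This proves (8).

For tightness, fix $\gamma$ and put $\eta_\gamma=1-\rho rR_r(\gamma;\rho)/(M\delta)$. Take $M/r$ equiprobable orthogonal groups whose nonzero eigenvalues all equal $\gamma\sigma^2/\eta_\gamma$. Then $(\sigma^2/\eta_\gamma)I$ is a fixed point. AMP reaches the largest fixed point, so $\eta\le\eta_\gamma$. Optimize over $\gamma$. ∎

### G. Proof of Proposition 3

Let $C=\sum_gC_g$. By whitening and symmetry, $\mathcal E^{\rm u}(C/\gamma)=m(\gamma)\,C/\gamma$ for a scalar $m(\gamma)$.

Let $\Sigma$ be admissible in (3). Its range lies in that of $C$, so there is a largest $\gamma$ with $\Sigma\preceq C/\gamma$. Monotonicity gives $\delta\Sigma\preceq m(\gamma)C/\gamma$, hence $\delta\le m(\gamma)$. Thus $\delta^{\rm u}_{\rm AMP}=\sup_\gamma m(\gamma)$.

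Estimating each block from its own observations gives $m(\gamma)\le(\rho/G)R_r(\gamma;\rho/G)$.

For the lower bound, let $\pi_g$ be the posterior probability that the user is active and in group $g$. The computation leading to (9) gives

$$m(\gamma)=\frac\rho G\Big(\gamma-\frac{\gamma^2}{1+\gamma}\,\mathbb E[\xi_1\pi_g\mid\text{active in }g]\Big).$$

If $\Lambda_g$ is the likelihood ratio of block $g$, then

$$\pi_g=\frac{\rho\Lambda_g}{G(1-\rho)+\rho\sum_{g'}\Lambda_{g'}}\le\frac{\rho\Lambda_g}{G(1-\rho)+\rho\Lambda_g}.$$

The right side is the single-group posterior at activity probability $\rho_1=\rho/(\rho+G(1-\rho))$. So $m(\gamma)\ge(\rho/G)R_r(\gamma;\rho_1)$. Finally, $\delta_0=\rho/G$. ∎

### H. Proof of Theorem 4

(a) Taking $V=\mathcal U_g$ and $V=\mathbb C^M$ in (4) gives the bound on $\mu$.

Let $\Sigma$ be admissible in (3), with range $V$ of dimension $d$. Put $q=\rho\sum_{\mathcal U_g\subseteq V}p_g$. The observation reveals whether $\mathbf s\in V$. The event $\mathbf s\notin V$ has probability $\rho-q$. Using the estimate $\mathbf y$ there, it contributes at most $(\rho-q)d$ to $\operatorname{tr}(\Sigma^+\mathcal E^{\rm u}(\Sigma))$. If $q=0$, this already gives $\delta\le\rho$.

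Otherwise, condition on $\mathbf s\in V$, which has probability $w=1-\rho+q$, and whiten. The signal $\mathbf x\in\mathbb C^d$ is nonzero with probability $q'=q/w$. Let $I(t)$ and $m(t)$ be its mutual information and MMSE in the channel $\sqrt t\,\mathbf x+\mathbf z$.

We have $I'=m$ [15], and $m$ is nonincreasing. The indicator of $\mathbf x\ne0$ has entropy at most $q'\log(e/q')$. Given $\mathbf x\ne0$, the MMSE is at most $d/t$. So for $0<t<1$,

$$(1-t)m(1)\le I(1)-I(t)\le q'\log(e/q')+q'd\log(1/t).$$

Using $\log(1/t)\le(1-t)/t$ and optimizing over $t$,

$$w\,m(1)\le\big(\sqrt{qd}+\sqrt{q\log(e/q)}\big)^2 .$$

With $x=q\log(e/q)/d$, it follows that

$$\delta\le\rho+2\sqrt{qx}+x\le(\sqrt\rho+\sqrt x)^2 .$$

Since $q>0$, we have $d\ge r$, and (4) gives $q/d\le\delta_0/r$. Using the first fact when $q\le\delta_0$ and the second otherwise, we get $x\le(\delta_0/r)\log(e/\delta_0)$. Dividing by $\delta_0$ proves (a).

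(b) Split $\mathbb C^{nr+1}$ into $n$ blocks of dimension $r$ and one further unit vector $\mathbf e_0$. Let $\Omega\subset\mathbb C$ have $J$ elements. A user of group $(b,\omega)\in\{1,\dots,n\}\times\Omega$ has channel

$$\mathbf h=\boldsymbol\zeta+\omega\zeta_1\mathbf e_0,$$

where $\boldsymbol\zeta$ is standard Gaussian in block $b$ and $\zeta_1$ is its first coordinate.

For each $\omega$, the $n$ subspaces $\mathcal U_{(b,\omega)}$ are linearly independent. Thus $\sum_b\dim(\mathcal U_{(b,\omega)}\cap V)\le\dim V$ for every $V$, and $\delta_0\le\rho/n$.

Take $\Sigma=\nu\,\mathbf e_0\mathbf e_0^H$ with $\nu>0$. The noiseless coordinates reveal the activity and, for an active user, $b$ and $\boldsymbol\zeta$. They say nothing about $\omega$. Hence

$$\mathcal E^{\rm u}(\Sigma)=\rho\,\mathbb E[\gamma\,m_\Omega(\gamma)]\,\Sigma,\qquad\gamma=|\zeta_1|^2/\nu, \tag{20}$$

where $m_\Omega(\gamma)$ is the MMSE of a uniform element of $\Omega$ at SNR $\gamma$.

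Choose $\nu$ so that $\mathbb E[\gamma/(1+\gamma)]>1-\varepsilon$. Take finite sets $\Omega$ whose uniform laws $P$ converge weakly to $\mathcal{CN}(0,1)$. With $\varphi$ the noise density,

$$m_\Omega(\gamma)=\int\frac{\iint|\omega-\omega'|^2\varphi(y-\sqrt\gamma\omega)\,\varphi(y-\sqrt\gamma\omega')\,dP\,dP}{2\int\varphi(y-\sqrt\gamma\omega)\,dP}\,dy .$$

The inner integrands are bounded and continuous, so Fatou's lemma gives $\liminf m_\Omega(\gamma)\ge1/(1+\gamma)$. By Fatou's lemma again, some finite $\Omega$, depending only on $\varepsilon$, has $\mathbb E[\gamma m_\Omega(\gamma)]\ge1-\varepsilon$. Then (20) and (3) give $\delta^{\rm u}_{\rm AMP}\ge(1-\varepsilon)\rho$.

Replacing $(\Omega,\nu)$ by $(\theta\Omega,\theta^2\nu)$ leaves this bound unchanged. As $\theta\to0$, each covariance tends to the projector onto its block.

For the final assertion, use (a) for the upper bound. For the lower bound, use (b) with $n=\lfloor(M-1)/r\rfloor$, leaving any remaining antennas unused. ∎
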